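# A Duality-Free Proof of the Optimistic Expected Improvement Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rontsis, Osborne and Goulart showed that the best-case Expected Improvement of a batch, over all distributions with a given mean and positive definite covariance, is the value of a semidefinite program. Their proof quotes strong duality for moment problems. We give a direct proof that completes a square and sets one gradient to zero. The resulting equation says that an explicit distribution on $k+1$ points has the prescribed covariance, so the optimizers of both problems appear together. No duality theorem, separating hyperplane or Lagrange multiplier is used. The same construction gives short proofs of their results on uniqueness and on first and second derivatives.

## 1 Introduction

In batch Bayesian optimization an expensive function is minimized by evaluating it at $k$ inputs at a time. A Gaussian Process model assigns to each candidate batch $X$ a mean $\mu(X)$ and a covariance $\Sigma(X)$ for the $k$ outcomes. An *acquisition function* then turns these into a score. Rontsis et al. (2017) proposed a score that can be computed by convex optimization. This paper gives an elementary proof of the theorem behind that computation.

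We write $\mathbb S^k$ and $\mathbb S^k_{++}$ for the symmetric and the positive definite $k\times k$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. The vector $\operatorname{diag}(A)$ is the diagonal of $A$, and $\operatorname{Diag}(w)$ is the diagonal matrix with diagonal $w$. The standard basis of $\mathbb R^k$ is $e_1,\dots,e_k$, its sum is $\mathbf 1$, and $e_0:=0$.

### 1.1 Expected improvement

Let $\tau\in\mathbb R$ be the lowest value observed so far, denoted $\underline{y^d}$ by Rontsis et al. A vector of outcomes $\xi\in\mathbb R^k$ changes this value by
$$
g(\xi)=\min(\xi_1,\dots,\xi_k,\tau)-\tau .
$$
Expected Improvement is the expectation of $g$ under $\mathcal N(\mu,\Sigma)$. *Optimistic* Expected Improvement is the infimum of that expectation over the set $\mathcal P(\mu,\Sigma)$ of all distributions on $\mathbb R^k$ with mean $\mu$ and covariance $\Sigma$.

### 1.2 Related work

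We know of two routes from this infimum to a semidefinite program (SDP). Rontsis et al. follow Zymler et al. (2013) and quote strong duality for moment problems. Up to a rewriting of the constraints, the statement quoted is the theorem itself. Its proof goes back to Isii (1962) and requires a separating hyperplane and an interior-point condition on the moments; see Kuhn et al. (2024) for a survey.

The second route splits the moments according to which affine piece of $g$ is active, and rebuilds a distribution from the resulting matrices (Bertsimas et al., 2010; Mishra et al., 2012). Unluturk et al. (2026) apply it to quadratic pieces. It leads to the dual of the SDP considered here, so conic duality is still needed. Ahipaşaoğlu et al. (2019) reduce the SDP of Mishra et al. to a concave problem over probability vectors $w$. Their problem involves the matrix $\operatorname{Diag}(w)-ww^T$, which also appears below. Both routes cover more general functions $g$ than our argument does.

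Our strategy is borrowed from the multivariate Chebyshev inequalities of Olkin and Pratt (1958) and Whittle (1958): optimize a quadratic bound over a positive definite matrix, and obtain an extremal distribution from the optimal matrix. For our function $g$, the closest precedent is Boyle and Lin (1997), who bound a call option on the maximum of several assets by optimizing over a positive definite matrix. We have seen only the abstract of that paper, and we claim no novelty for the quadratic bounds used below. The case $k=1$ is the bound of Scarf (1958). Our contribution is the short proof that the best of these bounds is attained.

## 2 Optimistic Expected Improvement without duality

We now state the results. Our proof of the first and main one:

- uses only matrix algebra, the existence of a minimum on a compact set, and the vanishing of the gradient at an interior minimum;
- has no case distinctions and no limits of distributions; and
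- exhibits the optimal distribution and the optimal matrix.

Define
$$
\Omega:=\begin{bmatrix}\Sigma+\mu\mu^T&\mu\\ \mu^T&1\end{bmatrix},\qquad
C_0:=0,\qquad
C_i:=\begin{bmatrix}0&e_i/2\\ e_i^T/2&-\tau\end{bmatrix}\quad(i=1,\dots,k),
\tag{1}
$$
and consider the SDP
$$
p(\Omega):=\sup\bigl\{\langle\Omega,M\rangle:\ M\in\mathbb S^{k+1},\ \ M\preceq C_i\ \text{ for } i=0,\dots,k\bigr\}.
\tag{$P$}
$$
The following is Theorem 1 of Rontsis et al., with attainment added.

**Theorem 1.** *For all $\tau\in\mathbb R$, $\mu\in\mathbb R^k$ and $\Sigma\succ0$,*
$$
\inf_{\mathbb P\in\mathcal P(\mu,\Sigma)}\mathbb E_{\mathbb P}[g(\xi)]=p(\Omega).
$$
*The supremum in $(P)$ is attained, and the infimum is attained by a distribution on $k+1$ points.*

**Proof.** See Appendix A. ∎

The idea is that every $A\succ0$ gives a paraboloid that lies below $g$ and touches all $k+1$ of its affine pieces. Choosing the best $A$ is a smooth problem on an open set. Its stationarity equation supplies probabilities for the points of contact.

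Optimizing over the batch also calls for derivatives of $p$. For this purpose we allow any $\Omega\in\mathbb S^{k+1}_{++}$ in $(P)$. The next two results are Theorems 2 and 3 of Rontsis et al., with differentiability strengthened to analyticity.

**Theorem 2.** *For every $\Omega\succ0$, problem $(P)$ has a unique solution $\bar M(\Omega)$. The function $p$ is real analytic on $\mathbb S^{k+1}_{++}$, with gradient $\bar M(\Omega)$.*

**Proof.** See Appendix B. ∎

Second derivatives of $p$ are therefore first derivatives of $\bar M$.

**Theorem 3.** *The map $\bar M$ is real analytic on $\mathbb S^{k+1}_{++}$. Each of its directional derivatives is given by the unique solution of a square linear system with $\mathcal O(k^3)$ nonzero coefficients.*

**Proof.** See Appendix B. ∎

By the chain rule, the acquisition function $X\mapsto p(\Omega(X))$ is twice differentiable wherever $\mu(X)$ and $\Sigma(X)$ are twice differentiable and $\Sigma(X)\succ0$.

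## 3 Conclusions

The semidefinite formula for Optimistic Expected Improvement follows from one algebraic identity and one first-order condition. This is possible because the slopes $e_0,\dots,e_k$ of $g$ are the vertices of a simplex, so a paraboloid of any shape can be translated to touch every piece. The explicit optimizers also replace the rank lemmas and the SDP sensitivity theory used in the original derivative results.

## Appendix A. Value of the Optimistic Bound

This appendix contains the whole proof of the main theorem.

*Proof of Theorem 1.* For $M\in\mathbb S^{k+1}$ and $x\in\mathbb R^k$ put $q_M(x):=[x^T\ 1]\,M\,[x^T\ 1]^T$. Then $q_{C_0}=0$ and $q_{C_i}(x)=x_i-\tau$ for $i\ge1$, so $g=\min_i q_{C_i}$. Every feasible $M$ thus has $q_M\le g$, and
$$
\langle\Omega,M\rangle=\mathbb E_{\mathbb P}[q_M(\xi)]\le\mathbb E_{\mathbb P}[g(\xi)]
\qquad\text{for all }\mathbb P\in\mathcal P(\mu,\Sigma).
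\tag{2}
$$
It suffices to find one pair $(M,\mathbb P)$ for which (2) is an equality.

*(i) Complete the square.* For $A\in\mathbb S^k_{++}$ set $u=u(A):=\tau\mathbf 1+\tfrac12\operatorname{diag}(A)$, and define $M_A\in\mathbb S^{k+1}$ by
$$
q_{M_A}(x)=-\tfrac12(x-u)^TA^{-1}(x-u).
$$
With $v_i:=u-Ae_i$ we have
$$
q_{C_i}(x)-q_{M_A}(x)=\tfrac12(x-v_i)^TA^{-1}(x-v_i),\qquad i=0,\dots,k.
\tag{3}
$$
For $i=0$ this is the definition. For $i\ge1$, expand the right side and use $x_i-u_i+\tfrac12A_{ii}=x_i-\tau$. In matrix form, (3) reads
$$
C_i-M_A=\tfrac12\,[\,I\ \ {-v_i}\,]^TA^{-1}[\,I\ \ {-v_i}\,]\succeq0 .
\tag{4}
$$
Hence $M_A$ is feasible. Since $q_{M_A}\le g\le q_{C_i}$, identity (3) also shows that $q_{M_A}=g$ at each of $v_0,\dots,v_k$.

*(ii) Choose the best $A$.* Write $d=d(A):=u(A)-\mu$ and
$$
F(A):=-2\langle\Omega,M_A\rangle=\operatorname{tr}(A^{-1}\Sigma)+d^TA^{-1}d .
$$
Both terms are nonnegative, and
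$$
\operatorname{tr}(A^{-1}\Sigma)\ge\frac{\lambda_{\min}(\Sigma)}{\lambda_{\min}(A)},\qquad
d^TA^{-1}d\ge d_i-\tfrac14A_{ii}=\tau-\mu_i+\tfrac14A_{ii}\quad(i=1,\dots,k).
$$
The second inequality is the expansion of $(d-\tfrac12Ae_i)^TA^{-1}(d-\tfrac12Ae_i)\ge0$. So on the set $\{F\le F(I)\}$, the smallest eigenvalue of $A$ is bounded away from zero and the trace of $A$ is bounded. This set is therefore compact, and $F$ has a minimizer in the open set $\mathbb S^k_{++}$. Fix such a minimizer $A$.

*(iii) Set the gradient to zero.* Let $w:=A^{-1}d$. In a direction $H\in\mathbb S^k$, the derivative of $A^{-1}$ is $-A^{-1}HA^{-1}$ and that of $d$ is $\tfrac12\operatorname{diag}(H)$. The derivative of $F$ is thus
$$
-\langle A^{-1}\Sigma A^{-1},H\rangle-w^THw+w^T\operatorname{diag}(H).
$$
It vanishes for every $H$, so
$$
\operatorname{Diag}(w)-ww^T=A^{-1}\Sigma A^{-1}\succ0 .
\tag{5}
$$
Evaluating this quadratic form at $e_1,\dots,e_k$ and at $\mathbf 1$ gives $w_i(1-w_i)>0$ and $s(1-s)>0$, where $s:=w_1+\dots+w_k$. Hence $w_0:=1-s$ and $w_1,\dots,w_k$ are positive and sum to one.

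Let $\eta$ equal $e_i$ with probability $w_i$, for $i=0,\dots,k$. It has mean $w$ and covariance $\operatorname{Diag}(w)-ww^T$. Therefore $\xi:=u-A\eta$ has mean $u-Aw=\mu$ and, by (5), covariance $\Sigma$. Its values are $v_0,\dots,v_k$, where $q_{M_A}=g$. So $M_A$ and the law of $\xi$ give equality in (2). ∎

As an illustration, take $k=1$ and $r:=\sqrt{\Sigma+(\tau-\mu)^2}$. Then $F(A)=r^2/A+\tau-\mu+A/4$ is least at $A=2r$. The two atoms are $\tau\pm r$, and $p(\Omega)=-\tfrac12(\tau-\mu+r)$, which is Scarf's bound.

## Appendix B. Derivatives of the Bound and of the Optimal Solution

This appendix proves Theorems 2 and 3 by applying the inverse function theorem to the equations
$$
(C_i-M)y_i=0\quad(i=0,\dots,k),\qquad \sum_{i=0}^k y_iy_i^T=\Omega ,
\tag{6}
$$
in the unknowns $M\in\mathbb S^{k+1}$ and $y_0,\dots,y_k\in\mathbb R^{k+1}$. When $\Omega\succ0$, the last equation forces the $y_i$ to be a basis.

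Rontsis et al. derive (6) from the Karush–Kuhn–Tucker conditions, and obtain the linearization (7) below through a sensitivity theorem of Freund and Jarre (2004). Here (6) comes directly from Appendix A. The nonsingularity of (7) follows from a familiar type of complementarity argument (compare Alizadeh et al., 1998), which we give in full. We need two lemmas.

**Lemma 4.** *Let $\Omega\succ0$.*

*(a) System (6) has a solution in which $M$ is feasible for $(P)$ and every $C_i-M$ has rank $k$.*

*(b) In any solution of (6) with $M$ feasible, $M$ is the unique maximizer of $(P)$.*

**Proof.** (a) Let $\omega>0$ be the last diagonal entry of $\Omega$. Then $\Omega/\omega$ has the form (1), and $\Sigma\succ0$ because it is a Schur complement. Take $A$, $v_i$ and $w_i$ from Appendix A, and set $M=M_A$ and $y_i=\sqrt{\omega w_i}\,[v_i^T\ 1]^T$. By (4), the matrix $C_i-M$ is positive semidefinite, has rank $k$ and annihilates $y_i$. The moments computed in step (iii) give $\sum_i y_iy_i^T=\Omega$.

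(b) For any feasible $M'$, equations (6) give
$$
\langle\Omega,M-M'\rangle=\sum_{i=0}^k y_i^T(C_i-M')y_i\ge0 .
$$
Since $C_i-M'\succeq0$, equality forces $M'y_i=C_iy_i=My_i$ for all $i$. The $y_i$ are a basis, so then $M'=M$. ∎

The second lemma concerns the linearization of (6).

**Lemma 5.** *Take a solution as in Lemma 4(a), and put $S_i:=C_i-M$. For every $\dot\Omega\in\mathbb S^{k+1}$, the system*
$$
S_i\dot y_i-\dot My_i=0\quad(i=0,\dots,k),\qquad
\sum_{i=0}^k\bigl(\dot y_iy_i^T+y_i\dot y_i^T\bigr)=\dot\Omega
\tag{7}
$$
*has exactly one solution $\dot M\in\mathbb S^{k+1}$, $\dot y_0,\dots,\dot y_k\in\mathbb R^{k+1}$.*

**Proof.** Counting symmetric matrices by their upper triangles, the system is square. It is therefore enough to show that $\dot\Omega=0$ admits only the zero solution. In that case, the inner product of the last equation with $\dot M$ gives
$$
0=\sum_i\dot y_i^T\dot My_i=\sum_i\dot y_i^TS_i\dot y_i .
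$$
As $S_i\succeq0$, we get $\dot My_i=S_i\dot y_i=0$ for all $i$, and so $\dot M=0$. The kernel of $S_i$ is spanned by $y_i$, so $\dot y_i=t_iy_i$ for some scalars $t_i$. The last equation becomes $\sum_it_iy_iy_i^T=0$. Since the $y_i$ are a basis, every $t_i$ is zero. ∎

*Proof of Theorems 2 and 3.* Lemma 4 shows that $\bar M(\Omega)$ exists and is unique. Fix $\Omega\succ0$ and a solution as in Lemma 4(a). The left sides of (6) define a polynomial map, whose derivative at this solution is invertible by Lemma 5. By the analytic inverse function theorem, (6) has a solution $(M',y_0',\dots,y_k')$ for every $\Omega'$ near $\Omega$. This solution depends analytically on $\Omega'$ and agrees with the given one at $\Omega$.

For $\Omega'$ close enough to $\Omega$, each $C_i-M'$ still has $k$ positive eigenvalues. It also annihilates $y_i'\neq0$, so its remaining eigenvalue is zero. Thus $M'$ is feasible, and $M'=\bar M(\Omega')$ by Lemma 4(b). It follows that $\bar M$ and $p(\Omega)=\langle\Omega,\bar M(\Omega)\rangle$ are real analytic.

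The function $\Omega'\mapsto p(\Omega')-\langle\Omega',\bar M(\Omega)\rangle$ is nonnegative and vanishes at $\Omega$. Its gradient there is zero, so $\nabla p(\Omega)=\bar M(\Omega)$.

Finally, differentiating (6) shows that the derivative of $\bar M$ in the direction $\dot\Omega$ is the component $\dot M$ of the unique solution of (7). That system has $(k+1)^2+\tfrac12(k+1)(k+2)$ scalar equations, each involving at most $2(k+1)$ unknowns. It therefore has $\mathcal O(k^3)$ nonzero coefficients. ∎
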